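# Tight Performance Bounds and Bit-Widths for Bayesian Network Classifiers with Rounded Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Running a Bayesian network classifier (BNC) on small hardware requires rounding its log-probabilities to a few bits. Tschiatschek and Pernkopf gave a lower bound on the resulting classification rate (CR), averaged over the parameter posterior. Their bound treats the class probabilities as independent, and it can be zero when the CR is exponentially close to one. We prove a bound that is never weaker in their model and also holds for the exact Dirichlet posterior. It determines the error probability within a factor of 13 for two classes and 233 for any number of classes, whatever the number of features, the sample size and the bit-width. We then determine how many bits are needed in the worst case to lose at most ε in CR. For a fixed number of classes, the upper and lower bounds differ by an additive constant. With L features, the requirement grows like ¼ log₂ L for the smallest counts and like ½ log₂ log L for large counts.**

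***Index Terms*—Bayesian network classifiers, quantization, log-concavity, saddlepoint bounds**

## I. Introduction

Bayesian network classifiers (BNCs) [2] classify a sample by adding stored log-probabilities and comparing the sums. This makes them attractive for embedded devices, where the stored values are short fixed-point numbers. A designer then has to know what classification rate (CR) a given bit-width delivers, and what bit-width keeps the CR close to its full-precision value.

Sensitivity analysis describes when parameter changes matter [3], and interval arithmetic and quantization theory gave the first CR bounds [4]. Later work addressed learning under precision constraints [5], [6] and worst-case errors in arithmetic circuits [7]. Without quantization, the posterior distribution of a network's response is asymptotically normal [8].

The closest work is that of Tschiatschek and Pernkopf [1]. They draw the parameters from their Dirichlet posterior, round the logarithms, and bound the probability that a given sample is classified correctly. We know of no later sharpening of their main result [1, Theorem 2]. It has three limitations. It assumes that the class probabilities are independent, although they sum to one. It has no converse and can be arbitrarily loose. It also does not compare the CR with the full-precision CR.

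We remove all three limitations:

- Theorem 1 bounds the error probability under the exact posterior and is tight up to an absolute constant on every instance. Under the assumption of [1], it implies [1, Theorem 2].
- Theorem 2 bounds the change in CR caused by rounding, with explicit constants and no model for the rounding errors.
- Theorem 3 gives matching upper and lower bounds on the worst-case bit-width, jointly in the number of features, the counts and the tolerated loss. For large counts, Corollary 1 locates the threshold to within $o(1)$ bits.

Several of our tools are classical. Variance corrections to Chernoff's bound go back to saddlepoint asymptotics [9], and log-concavity is known to make such estimates accurate far into the tail [10], [11]. Truncating a union bound inside an expectation is familiar from coding theory [12], and the negative dependence of Dirichlet vectors is well known [13]. The Fourier description of rounding is that of [14], [15]. Second-order bounds on the moments of rounded variables appear in [16], [17].

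Section II collects background. Section III states and proves the bounds, Section IV compares them with [1] on examples, and Section V concludes.

## II. Background

### A. Bayesian Network Classifiers

The class variable has $K\ge2$ values and no parents. We fix a sample $(c,\mathbf x)$. A feature that is not a child of the class adds the same term to every class score, so we discard it. Let $L$ be the number of remaining features. The graph is otherwise arbitrary.

Let $\Theta_{k,0}$ be the probability of class $k$. For $1\le i\le L$, let $\Theta_{k,i}$ be the table entry of feature $i$ selected by $(k,\mathbf x)$. As in [1], the table rows have independent Dirichlet posteriors. Thus $(\Theta_{k,0})_k$ is a Dirichlet vector, and the variables

$$\Theta_{k,i}\sim\mathrm{Beta}(\alpha_{k,i},\beta_{k,i}),\qquad i\ge1,$$

are independent of it and of each other. We assume $\beta_{k,i}\ge1$, which covers the setting of [1], and write $Y_{k,i}=\log\Theta_{k,i}$. Logarithms without a base are natural.

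### B. Log-Concave Distributions

A random variable on $\mathbb R$ or $\mathbb Z$ is *log-concave* if its support is an interval on which the logarithm of its density or mass function is concave. We use the following facts.

- **(F1)** On $\mathbb R$ and on $\mathbb Z$, independent sums preserve log-concavity. Log-concave variables have log-concave tail functions and nondecreasing hazard rates. See [18].
- **(F2)** If $D$ is log-concave on $\mathbb Z$ with largest point mass $M$, then $(1+12\operatorname{Var}D)^{-1/2}\le M\le(1+\operatorname{Var}D)^{-1/2}$ [19], [20, Theorem 1.4]. A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation, as follows by shrinking the grid.
- **(F3)** The Shannon entropy of such a $D$ is at most $1+\log(1/M)$ [21, Theorem 1.3].

For $i\ge1$, the density of $Y_{k,i}$ is proportional to $e^{\alpha y}(1-e^y)^{\beta-1}$ on $y<0$, so it is log-concave. Rounding to a uniform grid gives a log-concave variable on that grid, because the mass function samples the convolution of the density with the indicator of an interval.

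## III. Performance Bounds

### A. Setting

Quantization with $B$ bits and scale factor $S$ amounts to

$$Q(y)=\Delta\,[y/\Delta],\qquad \Delta=S2^{-B},$$

where $[\cdot]$ denotes the nearest integer. As in the bounds of [1], the grid is not truncated and ties count as errors. Put

$$N_k=[Y_{k,0}/\Delta],\qquad R_k=\sum_{i=1}^L[Y_{k,i}/\Delta],\qquad T_k=\sum_{i=1}^LY_{k,i}.$$

The expected CR of the sample is

$$\mathrm{CR}_\Delta=\mathrm P\Big(R_c+N_c>\max_{k\ne c}(R_k+N_k)\Big).$$

We write $\mathrm{CR}_0$ for the same probability without rounding.

The *independent model* replaces the class probabilities by independent variables with the same marginals. For that model, [1, Theorem 2] states that $\mathrm{CR}_\Delta\ge1-\Psi_{\rm TP}$, where

$$\Psi_{\rm TP}=\min\Big\{1,\;F^{2(L+1)}\sum_{k\ne c}\prod_{i=0}^L\mathbb Ee^{-Q(Y_{c,i})}\,\mathbb Ee^{Q(Y_{k,i})}\Big\},\qquad F=\frac{\sinh(\Delta/2)}{\Delta/2}>1. \tag{1}$$

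The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

### B. On the Quantization Error

Let $\mathrm{err}(y)=Q(y)-y$, and call $b=\mathbb E\,\mathrm{err}(Y)$ the *bias* of $Y$. The error is a function of $Y$. Nevertheless, once the bias is removed, its effect is of second order, as for independent noise. The proof uses the cancellation that Chen [16] applies to moments.

**Lemma 1.** *Let $Y$ have a log-concave density $f$ and bias $b$. If $g$ has a Lipschitz derivative, then*

$$|\mathbb Eg(Q(Y)-b)-\mathbb Eg(Y)|\le\tfrac38\Delta^2\|g''\|_\infty .$$

*In particular, $|\operatorname{Var}Q(Y)-\operatorname{Var}Y|\le\frac34\Delta^2$.*

*Proof:* The integral of $\mathrm{err}$ over any bounded interval has modulus at most $\Delta^2/8$. Integrating over level sets gives $|\int\mathrm{err}\cdot u|\le(\Delta^2/8)\sup u$ for every integrable unimodal $u\ge0$.

Let $\mu$ be a mode of $f$ and let $y\ge\mu$. Then $|b|\le f(\mu)\Delta^2/8$ and $|\mathbb E[\mathrm{err}(Y)\mathbf 1(Y>y)]|\le f(y)\Delta^2/8$. The monotone hazard rate gives $f(\mu)\mathrm P(Y>y)\le f(y)$. Therefore

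$$|\mathbb E[(\mathrm{err}(Y)-b)\mathbf 1(Y>y)]|\le f(y)\Delta^2/4. \tag{2}$$

Since $\mathrm{err}(Y)-b$ is centered, the same argument for the left tail proves (2) for $y<\mu$.

Integrating against $g''(y)$ yields $|\mathbb E[g'(Y)(\mathrm{err}(Y)-b)]|\le\|g''\|_\infty\Delta^2/4$. The Taylor remainder contributes at most $\frac12\|g''\|_\infty\operatorname{Var}\mathrm{err}(Y)\le\|g''\|_\infty\Delta^2/8$. For the last claim, take $g(y)=(y-\mathbb EY)^2$. ∎

We next estimate the bias. For positive integers $\alpha,\beta$, the logarithm $Y$ of a $\mathrm{Beta}(\alpha,\beta)$ variable has characteristic function

$$\varphi(t)=\prod_{\lambda=\alpha}^{\alpha+\beta-1}\frac1{1+\mathrm it/\lambda},\qquad\text{so that}\qquad Y\overset d=-\sum_{\lambda=\alpha}^{\alpha+\beta-1}\frac{E_\lambda}\lambda \tag{3}$$

with independent standard exponentials $E_\lambda$. We call the integers $\lambda$ the *rates* of $Y$.

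**Lemma 2.** *Let $Y$ be as in (3) with $\alpha+\beta\le n$. Put $\omega=2\pi/\Delta$ and $z=\omega/n$, and suppose that $\beta z^2\ge100$. Then:*

*(a) $|\varphi(\omega)|\le(1+z^2)^{-\beta/2}$, and $|\varphi(j\omega)|\le1.005\,|\varphi(\omega)|/j$ for $j\ge1$.*

*(b) $|\pi b/\Delta+\operatorname{Im}\varphi(\omega)|\le0.65\,|\varphi(\omega)|$, and hence $|b|\le\Delta|\varphi(\omega)|$.*

*(c) If $\beta$ is even, then also $|b|\le\Delta|\varphi(\omega)|\,\beta/z$.*

*Proof:* All rates are at most $n$. This gives the first claim of (a), and also

$$\frac{|\varphi(\omega)|^2}{|\varphi(j\omega)|^2}=\prod_\lambda\Big(1+\frac{(j^2-1)\omega^2}{\lambda^2+\omega^2}\Big)\ge1+(j^2-1)\frac{\beta z^2}{1+z^2}\ge\frac{j^2}{1.01}.$$

The Fourier series of $\mathrm{err}$ converges boundedly almost everywhere, so

$$b=\frac\Delta\pi\sum_{j\ge1}\frac{(-1)^j}j\operatorname{Im}\varphi(j\omega).$$

Now (b) follows from $1.005\sum_{j\ge2}j^{-2}<0.65$. For $t>0$,

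$$\arg\varphi(t)=-\beta\pi/2+\sum_\lambda\arctan(\lambda/t). \tag{4}$$

For even $\beta$ this gives $|\operatorname{Im}\varphi(j\omega)|\le|\varphi(j\omega)|\beta/z$, and (c) follows. ∎

### C. Two-Sided Probabilistic Bound

For $D$ log-concave on $\mathbb Z$ and $s\in\mathbb Z$, let $\Lambda(t)=\log\mathbb Ee^{tD}$ and

$$G_D(s)=\inf_{t\ge0,\ \Lambda(t)<\infty}\ \frac{e^{\Lambda(t)-ts}}{\max\{1,\,(1-e^{-t})\sqrt{1+\Lambda''(t)}\}}. \tag{5}$$

**Theorem 1 (Two-Sided Probabilistic Bound).** *Let $\Psi=\min\{1,\Psi_1,\Psi_2\}$, where*

$$\Psi_1=\sum_{k\ne c}\mathbb E\,G_{R_k-R_c}(N_c-N_k),\qquad \Psi_2=\sum_{s\in\mathbb Z}G_{-R_c}(-s)\,\mathbb E[h(s)-h(s+1)],$$

$$h(s)=\min\Big\{1,\sum_{k\ne c}\mathbb E\big[G_{R_k}(s+N_c-N_k)\,\big|\,\Theta_{c,0}\big]\Big\}.$$

*For every $\Delta>0$, both under the Dirichlet posterior and in the independent model,*

$$1-\Psi\;\le\;\mathrm{CR}_\Delta\;\le\;1-\frac{\Psi}{\min\{13(K-1),\,233\}}. \tag{6}$$

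*In the independent model, $\Psi\le\Psi_{\rm TP}$.*

The features enter $\Psi$ in the same way as they enter (1). Each $\Lambda$ is a sum of one-parameter terms, given by the incomplete-beta series of [1] with a general exponent. The remaining expectations involve only the class node. By the right half of (6), no valid bound on the error probability can improve on $\Psi$ by more than a factor of 233 on any instance.

The proof rests on the following tail estimate.

**Lemma 3.** *For $D$ log-concave on $\mathbb Z$ and $s\in\mathbb Z$,*

$$\mathrm P(D\ge s)\le G_D(s)\le\kappa\,\mathrm P(D\ge s),\qquad\kappa=e(1+\sqrt{12})<12.135.$$

*Proof:* Let $p$ be the mass function of $D$. The tilted mass function $p_t(j)=p(j)e^{tj-\Lambda(t)}$ is log-concave, with mean $\Lambda'(t)$ and variance $\Lambda''(t)$. Moreover,

$$\mathrm P(D\ge s)=e^{\Lambda(t)-ts}\,\Sigma_t,\qquad\Sigma_t=\sum_{j\ge0}e^{-tj}p_t(s+j).$$

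Put $w=(1-e^{-t})\sqrt{1+\Lambda''(t)}$. By (F2), $\Sigma_t\le1/\max\{1,w\}$, which proves the first inequality.

For the second we use a discrete form of Grünbaum's inequality, cf. [22]. Let $\bar F(j)=\mathrm P(D\ge j)$. If $s\le\mathbb ED$, Jensen's inequality for the linear interpolation of $\log\bar F$ gives

$$\log\bar F(s)\ge\sum_j\big(\bar F(j)-\bar F(j+1)\big)\log\bar F(j)\ge\int_0^1\log u\,du=-1. \tag{7}$$

So $t=0$ suffices when $s\le\mathbb ED$. If $\mathrm P(D>s)=0$, letting $t\to\infty$ gives $G_D(s)\le p(s)$.

In the remaining case, $\Lambda(t)-ts$ has negative slope at $0$ and diverges at the right end $t_1$ of its domain. For $t_1=\infty$ this holds because $\mathrm P(D>s)>0$. For finite $t_1$, the ratios $p(j+1)/p(j)$ decrease to $e^{-t_1}$, so $\sum_jp(j)e^{t_1j}=\infty$. Hence $\Lambda'(t)=s$ for some $t>0$.

For this $t$, put $a=p_t(s)$ and $r=\sum_{j\ge s}p_t(j)$. Applying (7) to $p_t$ gives $r\ge1/e$. Jensen's inequality for $\log p_t$, followed by (F3) and (F2), gives

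$$a\ge\exp\Big(\sum_jp_t(j)\log p_t(j)\Big)\ge\frac{\max_jp_t(j)}e\ge\frac1{e\sqrt{12(1+\Lambda''(t))}}.$$

The hazard rate of $p_t$ is at least $a/r$ from $s$ onward. Conditionally on $D\ge s$, the overshoot $D-s$ is therefore stochastically at most a geometric variable with success probability $a/r$. Consequently,

$$\Sigma_t\ge\frac a{1-e^{-t}(1-a/r)}=\Big(\frac{1-e^{-t}}a+\frac{e^{-t}}r\Big)^{-1}\ge\frac1{e(\sqrt{12}\,w+1)}\ge\frac1{\kappa\max\{1,w\}}.\qquad∎$$

*Proof of Theorem 1:* Let $p=1-\mathrm{CR}_\Delta$ and $p_k=\mathrm P(R_k-R_c\ge N_c-N_k)$. By (F1), Lemma 3 applies to $R_k-R_c$. Conditioning on the class node gives

$$p\le\sum_{k\ne c}p_k\le\Psi_1\le\kappa\sum_{k\ne c}p_k\le\kappa(K-1)p.$$

For $\Psi_2$, let $\mathrm P'$ denote probability conditional on $\Theta_{c,0}$, and let $A_k=\{R_k+N_k\ge s+N_c\}$. We claim that

$$\mathrm P'\Big(\bigcap_{k\ne c}\overline{A_k}\Big)\le\prod_{k\ne c}\mathrm P'(\overline{A_k}). \tag{8}$$

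In the independent model this is an equality. In the Dirichlet case, condition also on the $R_k$. Each $\overline{A_k}$ then says that $\Theta_{k,0}$ lies below a threshold. Given that one of these coordinates equals $v$, the others are distributed as $1-\Theta_{c,0}-v$ times a Dirichlet vector whose law does not depend on $v$. The probability that any chosen set of them lies below its thresholds is thus nondecreasing in $v$. Chebyshev's association inequality splits off one factor. Repeating this and averaging over the independent $R_k$ proves (8).

Let $u(s)=\mathrm P'(\bigcup_{k\ne c}A_k)$ and $x=\sum_{k\ne c}\mathrm P'(A_k)$. By (8),

$$(1-1/e)\min\{1,x\}\le1-e^{-x}\le u(s)\le\min\{1,x\}.$$

Lemma 3 now gives $u(s)\le h(s)\le\frac{\kappa e}{e-1}u(s)$. Also $p=\mathbb Eu(R_c)$.

The function $h$ is nonincreasing. It vanishes for $s>-N_c$, because $R_k,N_k\le0$. Since $R_c$ is independent of the class node,

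$$\mathbb Eh(R_c)=\sum_s\mathrm P(R_c\le s)\,\mathbb E[h(s)-h(s+1)].$$

Applying Lemma 3 to $-R_c$ yields $p\le\Psi_2\le\frac{\kappa^2e}{e-1}p\le233p$. This proves (6).

Finally, choose $t=\Delta$ in (5) and replace the denominator by $1$. In the independent model, this bounds $\Psi_1$ by the sum in (1) without the factor $F^{2(L+1)}$. ∎

### D. Bound Relative to Full Precision

For $L\ge3$, add up the variances of $Y_{k,1},\dots,Y_{k,L}$, omitting the two largest. Let $V$ be the minimum of these sums over $k$. Let $b_k=\sum_{i=1}^L\mathbb E\,\mathrm{err}(Y_{k,i})$ be the total bias of class $k$.

**Theorem 2 (Loss Bound).** *Let $\eta=\Delta/\sqrt V+9L\Delta^2/(2V)$. For every class $k$,*

$$\sup_x|\mathrm P(\Delta R_k-b_k\le x)-\mathrm P(T_k\le x)|\le\eta. \tag{9}$$

*Moreover,*

$$|\mathrm{CR}_\Delta-\mathrm{CR}_0|\le\frac{\max_k|b_k-b_c|+\Delta}{\sqrt V}+K\eta. \tag{10}$$

If $V$ is proportional to $L$, then $\eta$ does not grow with $L$. Only the biases accumulate, and Lemma 2 shows that they can be very small.

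*Proof of Theorem 2:* For (9) we may assume $L\Delta^2\le2V/9$, since otherwise $\eta>1$. Let $U=U_1+U_2$, with $U_1,U_2$ independent and uniform on $[-\Delta/2,\Delta/2]$. Following Lindeberg's method, start from $T_k+U$ and replace the $Y_{k,i}$ one at a time by their rounded values minus their biases.

At a given step, sort the other $L-1$ summands by their original variances and deal them alternately into two groups. Each group has original variance at least $V/2$. Within each group, either the rounded or the unrounded members have original variance at least $V/4$. Their sum is log-concave on $\mathbb R$ or on a translate of $\Delta\mathbb Z$. By Lemma 1, its variance is at least $V/4-3L\Delta^2/4\ge V/12$.

Add $U_1$ to one of these two sums and $U_2$ to the other. By (F2), both results have unimodal densities bounded by $a=\sqrt{12/V}$. The convolution of such a density with the indicator of an interval is $a$-Lipschitz. Integrating over the level sets of the second density shows that the convolution of the two is $a^2$-Lipschitz. Adding the remaining independent summands preserves this.

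Hence the probability that the total is at most $x$, as a function $g$ of the summand being replaced, satisfies $\|g''\|_\infty\le12/V$. By Lemma 1, the $L$ steps change this probability by at most $\eta'=9L\Delta^2/(2V)$ in total.

We have $|U|\le\Delta$ and $\mathbb EU=0$, and the density of $T_k$ is at most $V^{-1/2}$. Therefore

$$\mathrm P(\Delta R_k-b_k\le x)\le\mathrm P(T_k+U\le x+\Delta)+\eta'\le\mathrm P(T_k\le x)+\Delta/\sqrt V+\eta'.$$

The reverse inequality is symmetric, which proves (9).

For (10), replace $\Delta R_k$ by $T_k+b_k$ one class at a time. Given all other variables, correct classification restricts this score to a half-line, so each replacement costs at most $\eta$. The resulting event says that $T_c$ exceeds a threshold independent of $T_c$. That threshold differs from the full-precision one by at most $\max_k|b_k-b_c|+\Delta$. The density bound for $T_c$ completes the proof. ∎

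### E. Worst-Case Bit-Width

Fix positive integers $m$ and $n$. Consider all posteriors with at most $K$ classes, $L$ features, and integer feature parameters satisfying

$$\alpha_{k,i}\ge1,\qquad\beta_{k,i}\ge m,\qquad\alpha_{k,i}+\beta_{k,i}\le n.$$

Thus each table row in use holds at most $n$ counts, including pseudo-counts, and at least $m$ of them lie outside the selected entry. The row totals need not agree, and the Dirichlet law of the class node is arbitrary.

Let $\ell(\Delta)$ be the supremum of $\mathrm{CR}_0-\mathrm{CR}_\Delta$ over this family, and put

$$\Delta^*=\inf\{\Delta>0:\ell(\Delta)>\varepsilon\},\qquad B^*=\log_2(S/\Delta^*).$$

So $B^*$ is the real threshold beyond which rounding always costs at most $\varepsilon$.

**Theorem 3 (Worst-Case Bit-Width).** *There are absolute constants $C_0,\varepsilon_0>0$ with the following property. Let $L\ge3$, $n\ge8m$ and $0<\varepsilon\le\varepsilon_0$. Let $d$ be the smallest even integer greater than $m$, and let $H=H_1+H_2+H_3$, where*

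$$H_1=\Big(\frac L{\varepsilon^2}\Big)^{1/d}-1,\qquad H_2=\frac1{m\varepsilon},\qquad H_3=\frac1{mL\varepsilon^2}.$$

*Then*

$$-C_0\;\le\;B^*-\log_2\big(Sn\sqrt H\big)\;\le\;\log_2K+C_0.$$

Each term reflects a different effect of rounding. The term $H_1$ comes from accumulated bias, $H_2$ from added variance, and $H_3$ from ties. The parity in the definition of $d$ comes from Lemma 2(c).

*Proof of Theorem 3:* Put $\omega=2\pi/\Delta$ and $z=\omega/n$. We show that $\ell\le\varepsilon$ whenever $z^2$ exceeds a large multiple of $K^2H$, and that $\ell>\varepsilon$ for some $z^2\gtrsim H$. Every $z$ used below satisfies $z^2\gtrsim H\ge1/(m\varepsilon)$. Since $\varepsilon_0$ is chosen last, we may assume $mz^2\ge10^4$.

By (3), $V\ge Lm/(3n^2)$. Hence

$$\frac\Delta{\sqrt V}\lesssim\frac1{z\sqrt{mL}}=\frac{\varepsilon\sqrt{H_3}}z,\qquad\eta\lesssim\varepsilon\Big(\frac{\sqrt{H_3}}z+\frac{H_2}{z^2}\Big). \tag{11}$$

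Let $\theta=1$ if $d=2$ and $\theta=1/2$ otherwise. For $y\ge3$ and $J\ge1$,

$$(J^2y)^{1/d}-1\le5J^\theta(y^{1/d}-1). \tag{12}$$

To see this, write the left side as $J^{2/d}(y^{1/d}-1)+(J^{2/d}-1)$, and use $J^{2/d}-1\le4J^\theta/d$ and $y^{1/d}-1\ge1/d$.

*a) Upper bound:* Every feature parameter has bias

$$|b|\lesssim\Delta(1+z^2/4)^{-(d-1)/2}.$$

If $\beta\ge d-1$, this follows from Lemma 2(a),(b). Otherwise $\beta=m=d-2$ is even, and Lemma 2 gives $|b|\le\Delta(1+z^2)^{-m/2}\min\{1,m/z\}$. The claim is then immediate for $z\le1$. For $z\ge1$, use $m/z\le\sqrt2\,m(1+z^2)^{-1/2}$, the inequality $1+z^2\ge\frac85(1+z^2/4)$, and the boundedness of $m(5/8)^{m/2}$.

Since $1+z^2/4\le mz^2$, inequalities (10) and (11) give

$$\ell(\Delta)\lesssim\sqrt L\,(1+z^2/4)^{-d/2}+K\varepsilon\Big(\frac{\sqrt{H_3}}z+\frac{H_2}{z^2}\Big).$$

If $z^2\ge20JK^2H$, the first term is at most $\varepsilon/J$ by (12), and the second is at most $\varepsilon/\sqrt J$. A large absolute $J$ gives $\ell\le\varepsilon$.

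*b) Preparation for the lower bound:* We use two classes and a $\mathrm{Beta}(a,a)$ class node with $a\to\infty$. In the limit, the class node cancels both with and without rounding, unless $\log(1/2)$ is a cell boundary. This excludes countably many $z$. We always choose $z$ from an interval, so we can avoid them.

By the *block* $(u,v]$ we mean the logarithm of a $\mathrm{Beta}(n-v,v-u)$ variable. Its rates are $n-v,\dots,n-u-1$. All blocks below have $v\le6m$, so their rates lie in $[n/4,n]$.

Put $\sigma^2=Lm/n^2$. The difference of two independent standard exponentials has the law of $\sqrt{2E}\,\xi$, with $E$ standard exponential and $\xi$ an independent standard normal. So if $T,T'$ are independent copies of a class score made of such blocks, then

$$T-T'\overset d=\sqrt\tau\,\xi,\qquad\mathbb E\tau\asymp\sigma^2, \tag{13}$$

where $\tau$ is a sum of independent exponentials and is independent of $\xi$.

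Let $A$ be a large absolute constant, fixed in part c). At least one of the following holds:

$$H_2\ge A(H_1+H_3),\qquad H_3\ge\frac H{2A+2},\qquad H_1\ge\frac H{2A+2}.$$

Parts c), d) and e) treat these cases in order.

*c) Added variance:* Take $z^2\in[\delta H_2,2\delta H_2]$ for a small constant $\delta$, and let $A\ge4/\delta$. The true class $1$ uses the block $(0,4m]$ for every feature. Class $2$ uses $(0,4m+j_i]$, where $0\le j_i\le m$ and $\sum_ij_i=\lceil\sqrt{Lm}\rceil$. Then

$$D:=T_1-T_2\overset d=\sqrt\tau\,\xi+W,$$

where $W$ is an independent sum of exponentials with mean $\asymp\sigma$. Let $U$ be an independent sum of $2L$ independent uniform variables on $[-\Delta/2,\Delta/2]$.

We first show that adding $U$ lowers the CR. Let $\Phi$ be the standard normal distribution function. For $x\ge0$,

$$\Phi(x)-\tfrac12\big(\Phi(x+v)+\Phi(x-v)\big)=\Phi'(x)\int_0^{|v|}e^{-s^2/2}\sinh(xs)\,ds\ge x\Phi'(x)(1-e^{-v^2/2}).$$

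Apply this with $x=W/\sqrt\tau$ and $v=U/\sqrt\tau$. Each of the independent variables $\tau$, $W$ and $U^2$ has second moment at most three times its squared mean. By the Paley–Zygmund and Markov inequalities, each lies between $1/2$ and $24$ times its mean with probability at least $1/24$. Since $U$ is symmetric,

$$\mathrm P(D>0)-\mathrm P(D+U>0)\gtrsim\frac{L\Delta^2}{\sigma^2}\asymp\frac1{mz^2}\asymp\frac\varepsilon\delta. \tag{14}$$

Next we compare $D+U$ with $\Delta(R_1-R_2)$. The Fourier expansion of $e^{\mathrm it\,\mathrm{err}(y)}$ gives the identity [14], [15]

$$\mathbb Ee^{\mathrm itQ(Y)}=\sum_{j\in\mathbb Z}\varphi(t+j\omega)\,\frac{\sin((t+j\omega)\Delta/2)}{(t+j\omega)\Delta/2}.$$

The term $j=0$ is the characteristic function of $Y$ plus independent uniform noise. Let $|t|\le\omega/2$ and $j\ne0$. The fraction has modulus at most $2|t|/(|j|\omega)$. Lemma 2(a), applied at $\omega/2$, gives

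$$|\varphi(t+j\omega)|\le|\varphi(|j|\omega/2)|\lesssim\frac{(1+z^2/4)^{-2m}}{|j|}\le\frac{(1+H_1)^{-d}}{|j|}=\frac{\varepsilon^2}{L|j|},$$

where we used $z^2/4\ge H_1$ and $d\le2m$. Summing over $j$ and over the $2L$ parameters, the characteristic functions of $\Delta(R_1-R_2)$ and $D+U$ differ by $\lesssim\varepsilon^2|t|/\omega$.

Esseen's inequality [23, Section XVI.3] bounds the uniform distance between two distribution functions by

$$\frac1\pi\int_{-t_0}^{t_0}\frac{|\varphi_1(t)-\varphi_2(t)|}{|t|}\,dt+\frac{24\sup f_2}{\pi t_0},$$

where $\varphi_1,\varphi_2$ are the characteristic functions and $f_2$ is the density of the second law. With $t_0=\omega/2$ and (11), the distance here is

$$\lesssim\varepsilon^2+\Delta/\sqrt V\lesssim\varepsilon^2+\varepsilon/\sqrt{\delta A}.$$

Choose $\delta$ so that the left side of (14) is at least $3\varepsilon$. Then choose $A$ large and $\varepsilon_0$ small so that the distance is at most $\varepsilon$. This gives $\ell\ge2\varepsilon$.

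*d) Ties:* Both classes use the block $(0,m]$ for every feature. By symmetry, the loss is $\frac12\mathrm P(R_1=R_2)$. The variable $R_1-R_2$ is symmetric and log-concave, so its largest mass is at $0$. Its variance is $\lesssim Lmz^2$ by Lemma 1. By (F2),

$$\ell\gtrsim\frac1{z\sqrt{mL}}=\frac{\varepsilon\sqrt{H_3}}z.$$

Hence $\ell>\varepsilon$ for $z^2\in[\delta'H_3,2\delta'H_3]$ with a small constant $\delta'$.

*e) Accumulated bias:* Let $r=d-1$, which is odd and satisfies $m\le r\le3m/2$. Group the features in pairs. On each pair, class $1$ uses $(0,r]$ and $(r,4r]$, while class $2$ uses $(0,2r]$ and $(2r,4r]$. An unpaired feature uses $(0,r]$ in both classes. The two classes have the same multiset of rates. Hence $T_1$ and $T_2$ have exactly the same law, and $\mathrm{CR}_0=1/2$.

Let $\varphi$ belong to the block $(0,r]$, whose rates lie in $[n/2,n]$, and put $\rho=|\varphi(\omega)|$. Then

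$$(1+4z^2)^{-r/2}\le\rho\le(1+rz^2)^{-1/2}\le0.01.$$

Since $r$ is odd, (4) gives

$$|\operatorname{Im}\varphi(\omega)|=\rho\,|\cos\psi(z)|,\qquad\psi(z)=\sum_\lambda\arctan\frac\lambda{nz}.$$

Every interval $[z_0,12z_0]$ with $mz_0^2\ge10^4$ contains a subinterval on which $|\cos\psi|>0.9$:

- If $z_0\ge1$, use $\arctan x\ge\pi x/4\ge3\pi\arctan(x/12)$ for $0\le x\le1$. This gives $\psi(z_0)\ge3\pi\psi(12z_0)$. So either $\psi(12z_0)\le0.4$, or $\psi$ varies by more than $\pi$.
- If $z_0<1$, use $-\psi'(z)\ge r/9$ for $z\le2$. On $[z_0,2z_0]$, $\psi$ varies by at least $rz_0/9\ge mz_0^2/9>\pi$.

Choose $z$ in such a subinterval. By Lemma 2(b), the block $(0,r]$ has bias of modulus at least $\Delta\rho/(4\pi)$. Each of the other three blocks has at least $2r$ distinct rates below $n$. Its characteristic function at $\omega$ therefore has modulus at most $\rho^2$, and its bias has modulus at most $\Delta\rho^2$. Thus $|b_1-b_2|\ge\lfloor L/2\rfloor\Delta(\rho/(4\pi)-3\rho^2)$, and

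$$\frac{|b_1-b_2|}\sigma\gtrsim\frac{\sqrt L\,\rho}{z\sqrt m}\ge\sqrt L\,(1+8z^2)^{-d/2}. \tag{15}$$

The last step uses $mz^2\le(1+z^2)\big(1+\frac{z^2}{1+z^2}\big)^r$ and $(1+4z^2)\big(1+\frac{z^2}{1+z^2}\big)\le1+8z^2$.

Let the true class be the one with the smaller bias. By (9),

$$\ell\ge\mathrm P(0<T_1-T_2\le|b_1-b_2|)-2\eta. \tag{16}$$

By (13) and Markov's inequality for $\tau$, this probability is $\gtrsim\min\{1,|b_1-b_2|/\sigma\}$.

For a large constant $J$ with $J\varepsilon\le1$, define $z_0$ by

$$1+8(12z_0)^2=\big(L/(J\varepsilon)^2\big)^{1/d}.$$

By (15), the probability in (16) is $\gtrsim J\varepsilon$. By (12), $z^2\ge z_0^2\gtrsim H_1/J^\theta\gtrsim H/J^\theta$. The hidden constants do not depend on $J$.

If $d\ge4$, then (11) gives $\eta\lesssim\varepsilon\sqrt J$. If $d=2$, then $m=1$ and $H_2^3\le4\varepsilon H_1^2H_3\le4\varepsilon H^3$, so $\eta\lesssim\varepsilon(\sqrt J+\varepsilon^{1/3}J)$. In both cases, choosing $J$ large and then $\varepsilon_0$ small gives $\ell>\varepsilon$. ∎

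For large counts, the same estimates identify the additive constant.

**Corollary 1 (Sharp Threshold).** *Fix $K$ and $\varepsilon\in(0,1/2)$. If $L$, $m/\log L$ and $n/m$ tend to infinity, then*

$$B^*=\log_2\Big(\frac{Sn}{2\pi}\sqrt{\frac{\log L}m}\Big)+o(1).$$

*Proof:* Fix $\delta\in(0,1/2)$. Uniformly for $mz^2\ge(1-2\delta)\log L$, we have $\eta\to0$ by (11). If $mz^2\ge(1+\delta)\log L$, Lemma 2 shows that the bias term in (10) is $\lesssim\sqrt L(1+z^2)^{-m/2}\le L^{-\delta/2+o(1)}$. So $\ell\to0$ uniformly in this range.

Now let $mz^2$ range over $[(1-2\delta)\log L,(1-\delta)\log L]$. The phase $\psi$ of part e) varies by $\gtrsim\delta\sqrt{m\log L}\to\infty$, so we can choose $z$ with $|\cos\psi|>0.9$. There $\rho\ge L^{-(1-\delta+o(1))/2}$, and the first inequality of (15) gives $|b_1-b_2|/\sigma\to\infty$. By (16) and Chebyshev's inequality, $\ell\ge1/2-o(1)$. Since $\delta$ is arbitrary, the claim follows. ∎

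## IV. Examples

### A. Classification Performance Bounds

Take two classes with a symmetric class node. For all features, let the true class have $\mathrm{Beta}(2,2)$ parameters and the other class $\mathrm{Beta}(2,3)$ parameters. Fix any $\Delta\le1/6$.

Without rounding, each feature contributes $3\cdot\frac25=\frac65$ to the product in (1). With rounding, it contributes at least $\frac65e^{-\Delta}>1$. The class node contributes at least $1$ by the Cauchy–Schwarz inequality. Thus [1, Theorem 2] gives only $\mathrm{CR}_\Delta\ge0$, for every $L$.

By (3), however, each feature adds at least $\frac14-\Delta\ge\frac1{12}$ to the expected rounded margin. These contributions are i.i.d. and have exponential moments near zero, so the error probability decays exponentially in $L$. Since $\Psi$ is at most 13 times that probability, Theorem 1 certifies $\mathrm{CR}_\Delta\ge1-e^{-\Omega(L)}$.

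### B. Dependence of the Bit-Width on the Number of Features

For fixed $K$ and $\varepsilon\le\varepsilon_0$, Theorem 3 and (12) give

$$B^*=\log_2(Sn)+\tfrac12\log_2(L^{1/d}-1)+O(1).$$

Table I lists some cases.

**TABLE I.** Worst-case bit-width, up to an additive constant

| Minimum count $m$ | $B^*$ |
|---|---|
| $1$ | $\log_2(Sn)+\frac14\log_2L$ |
| $2$ or $3$ | $\log_2(Sn)+\frac18\log_2L$ |
| $4$ or $5$ | $\log_2(Sn)+\frac1{12}\log_2L$ |
| at least $\log L$ | $\log_2(Sn/\sqrt m)+\frac12\log_2\log L$ |

For comparison, the quantization factors in [1, Theorems 1 and 2] are $e^{(L+1)\Delta}$ and $F^{2(L+1)}$. They stay bounded only if $B-\log_2S$ grows at least like $\log_2L$ and $\frac12\log_2L$, respectively. Those factors do not involve $n$, but they also give no bound on the loss against full precision. Theorem 3 shows that such a guarantee must depend on $n$.

## V. Conclusion and Future Work

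The posterior error probability of a BNC with rounded parameters is determined, up to an absolute constant, by one-parameter moment generating functions and the law of the class node. For a fixed number of classes, the worst-case bit-width for a prescribed loss is determined up to an additive constant by three effects: bias, added variance and ties.

Two questions remain open. The first is the dependence of $B^*$ on the number of classes, where Theorem 3 leaves a gap of $\log_2K$. The second is whether similar two-sided bounds hold for discriminatively trained parameters, which have no Dirichlet posterior.
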